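\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[margin=30mm]{geometry}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\del}{\nabla}
\newcommand{\e}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\A}{\mathcal{A}_{\e}}
\newcommand{\Lap}{\Delta_{\D}}
\newcommand{\av}[1]{\left\langle #1\right\rangle_{\e}}

\title{A short proof of the vanishing noise bound of\\
Fantuzzi, Goluskin, Huang and Chernyshenko}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fantuzzi, Goluskin, Huang and Chernyshenko found a polynomial inequality that
gives lower bounds on averages in a bounded polynomial dynamical system without
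being spoiled by a repelling fixed point. They add noise, assume that the
stationary expectation tends to the deterministic time average as the noise
vanishes, and estimate several singular integrals. We prove their result by
dividing the inequality by a quadratic form and integrating along a trajectory.
When convergence of the expectation is not assumed, one pointwise estimate gives
the stochastic bound, under their assumptions on the stationary density and a
condition at infinity. Their argument uses this condition, and an example shows
that it cannot be omitted. If the noise is nonzero and the bound exceeds the
value at the fixed point, their assumption on the density near that point is
unnecessary. If in addition a suitable moment stays bounded, the bound holds at
noise strength $\e$ up to an error $O(\e)$.
\end{abstract}

\section{Introduction}
\label{S:intro}

The long-term behaviour of a dynamical system is often summarized by averages,
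and it is useful to bound these without solving the system. Let the vector field
$\f$ and the quantity of interest $\phi$ be polynomials on $\Real^n$. Along a
trajectory of $\dot\x=\f(\x)$ we consider
\begin{equation}
\overline\phi:=\liminf_{T\to\infty}\frac1T\int_0^T\phi[\x(t)]\,dt .
\end{equation}
We also consider the system driven by white noise $\boldsymbol\xi$ through a
constant matrix $\boldsymbol\sigma$,
\begin{equation}
\label{E:SDE}
\dot\x=\f(\x)+\sqrt{2\e}\,\boldsymbol\sigma\boldsymbol\xi,\qquad 0<\e\le1,
\end{equation}
and write $\av{\phi}$ for the expectation under a stationary distribution
$\rho_\e$.

Both kinds of average can be bounded with storage
functions~\cite{CGHP,GZ}. The time derivative of a smooth function $V$ averages
to zero on bounded trajectories, so $\f\cdot\del V+\phi\ge L$ implies
$\overline\phi\ge L$. The drawback is that this bound applies to unstable
solutions too. If the origin is a fixed point, $L$ cannot exceed
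$\phi(\mathbf 0)$. For instance, in the van der Pol oscillator
\begin{equation}
\label{E:vdp}
\dot x=y,\qquad \dot y=\mu(1-x^2)y-x,\qquad \mu>0,
\end{equation}
no positive lower bound on $\overline{x^2+y^2}$ can be found in this way.

Fantuzzi, Goluskin, Huang and Chernyshenko~\cite{FGHC} overcame this obstacle
for repelling fixed points. They use sum-of-squares (SoS) programming to find a
polynomial $P$, a positive definite quadratic form $\zeta=\x^T\mathbf Z\x$ and
constants $\alpha$, $L$ such that
\begin{equation}
\label{E:cert}
G:=\alpha\,\f\cdot\del\zeta+\zeta q\ \ge\ 0\quad\forall\x\in\Real^n,
\qquad\text{where } q:=\f\cdot\del P+\phi-L .
\end{equation}
Their main theoretical result~\cite[\S6 and Appendix~C]{FGHC} is
that~\eqref{E:cert} implies
\begin{equation}
\label{E:main}
L\le\lim_{\e\to0}\av\phi=\overline\phi
\end{equation}
on the attractor of interest. They assume that trajectories are bounded, that
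the origin is repelling, and that $\phi(\mathbf0)=0<\overline\phi$. They also
assume that $\rho_\e$ has a density which decays at infinity and is bounded near
the origin uniformly in $\e$, and that the system is stochastically stable,
meaning that the equality in~\eqref{E:main} holds. The four numbered
propositions of~\cite{FGHC} follow at once from the vanishing of mean
derivatives, whereas~\eqref{E:main} has a long proof. A cubic polynomial in $\e$
is formed, and an integral over a shrinking ball is split into four parts, three
of which are estimated in $n$-dimensional polar coordinates. The cases $n=2$ and
$n\ge3$ are treated separately.

We know of no other proof. Later work treats fixed noise
strengths~\cite{KOSB} or the sharpness of bounds that hold for all trajectories
in a compact region~\cite{TGD}. The closest general theory is that of Huang, Ji,
Liu and Yi~\cite[Theorems~B and~C]{HJLY}, who show that zero-noise limits of
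stationary measures are invariant and give no mass to a strongly repelling
equilibrium. They require a Lyapunov function and noise of full rank, neither of
which is assumed in~\cite{FGHC}.

The proofs below need no limit measures and no evaluation of singular integrals,
and they are the same in every dimension. Their ingredients are not new. The
function $P+\alpha\log(\e+\zeta)$ comes from~\cite{FGHC}, where its derivative
along a limit cycle is also examined as a numerical diagnostic. Logarithms and
negative powers that are singular on an invariant set are classical in
stochastic stability theory~\cite{Khas} and in the method of average Lyapunov
functions; see~\cite{Hof} and the account in~\cite{FS}.

Section~\ref{S:det} proves~\eqref{E:main}. The argument of~\cite{FGHC} also aims
to bound $\av\phi$ without using stochastic stability, and \S\ref{S:vanish}
gives a short proof of that statement, with the condition at infinity that it
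needs made explicit. These two sections replace the original proof.
Section~\ref{S:weak} goes further by removing the assumption near the origin and
giving a rate, and \S\ref{S:concl} concludes. The appendices concern examples
only.

\section{Bounds for deterministic systems}
\label{S:det}

We call the fixed point $\x=\mathbf0$ \emph{repelling} if it has a neighbourhood
that every other trajectory eventually stays out of. This is so when all
eigenvalues of the Jacobian there have positive real part, since small level
sets of a suitable positive definite quadratic form are then crossed only
outwards.

Away from the origin, let $V_0:=P+\alpha\log\zeta$. Dividing~\eqref{E:cert} by
$\zeta$ gives
\begin{equation}
\f\cdot\del V_0+\phi-L\ge0\qquad\forall\x\ne\mathbf0 .
\end{equation}
A bounded trajectory other than the repelling fixed point remains in a compact
subset of $\Real^n\smallsetminus\{\mathbf0\}$, on which $V_0$ is bounded. Hence
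\begin{equation}
\frac1T\int_0^T\phi[\x(t)]\,dt\ \ge\ L-\frac{V_0[\x(T)]-V_0[\x(0)]}{T}
\ \longrightarrow\ L\qquad\text{as }T\to\infty .
\end{equation}
We have proven the following.

\begin{proposition}
\label{P:det}
Let the origin be a repelling fixed point and let~\eqref{E:cert} hold. Then
$\overline\phi\ge L$ on every other trajectory that is bounded forward in time.
In particular, if $\lim_{\e\to0}\av\phi=\overline\phi$ for such a trajectory,
then~\eqref{E:main} holds.
\end{proposition}

This contains the result of~\cite[\S6]{FGHC}, where the assumption
$\phi(\mathbf0)<\overline\phi$ ensures that the trajectory is not the fixed
point. No property of the stationary density has been used.

\paragraph{Example: the van der Pol limit cycle.}
The origin of~\eqref{E:vdp} is repelling for all $\mu>0$. Every solution
of~\eqref{E:cert} therefore bounds $\overline\phi$ on the limit cycle.
In~\cite{FGHC} this conclusion depends on stochastic stability of the
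oscillator, which is not proven there.

\section{Bounds for stochastic systems with vanishing noise}
\label{S:vanish}

We now drop the assumption of stochastic stability. Let
$\D=\boldsymbol\sigma\boldsymbol\sigma^T$, $\Lap=\del\cdot\D\del$ and
$\A=\f\cdot\del+\e\Lap$. The stationary Fokker--Planck equation says that
\begin{equation}
\label{E:zero}
\av{\A V}=0
\end{equation}
for smooth $V$ of compact support. As in~\cite{FGHC}, we impose the
\emph{decay condition} that $\av\phi$ exists and that~\eqref{E:zero} holds also
for $V_\e:=P+\alpha\log(\e+\zeta)$; that is, integration by parts leaves no term
at infinity. Then
\begin{equation}
\label{E:S}
\av\phi-L=\av{S_\e},\qquad S_\e:=\A V_\e+\phi-L .
\end{equation}
Below, $C$ and $c$ denote positive constants that are independent of $\x$ and
$\e$ and may change from line to line.

The key step is to multiply $S_\e$ by $\e+\zeta$. Direct differentiation gives
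\begin{equation}
\label{E:identity}
(\e+\zeta)\,S_\e=G+\e\left[\,q+(\e+\zeta)\Lap P+\alpha\Lap\zeta
-\alpha\,\frac{\del\zeta\cdot\D\del\zeta}{\e+\zeta}\,\right].
\end{equation}
Nothing in the bracket is singular, because
$0\le\del\zeta\cdot\D\del\zeta\le b\,\zeta$ for some constant $b>0$. Its
magnitude is thus at most $C(1+\zeta|\x|^k)$, where
$k:=\max\{2,\deg P,\deg q\}-2$. Since $G\ge0$,
\begin{equation}
\label{E:pointwise}
S_\e\ \ge\ -C\left(\frac{\e}{\e+\zeta}+\e|\x|^k\right)\qquad\forall\x\in\Real^n .
\end{equation}

It remains to average. Suppose, as in~\cite{FGHC}, that
\begin{itemize}
\item[(O)] $\rho_\e$ has a density that is bounded, uniformly as $\e\to0$, on a
ball $|\x|<r=r_0\e^\eta$, where $r_0>0$ and $0<\eta<1/2$.
\end{itemize}
The fraction in~\eqref{E:pointwise} is at most $1$ on this ball and at most
$C\e/r^2$ outside it, so
\begin{equation}
\label{E:small}
\av{\frac{\e}{\e+\zeta}}\le Cr^n+\frac{C\e}{r^2}\longrightarrow0 .
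\end{equation}
The last term in~\eqref{E:pointwise} is controlled by either of two conditions
at infinity:
\begin{itemize}
\item[(I1)] for each $\gamma>0$ there is an $R$ such that $S_\e\ge-\gamma$ on
$|\x|\ge R$ for all small $\e$;
\item[(I2)] $\e\av{|\x|^k}\to0$ as $\e\to0$.
\end{itemize}
Under (I2) the right-hand side of~\eqref{E:pointwise} has mean tending to zero.
Under (I1) we use~\eqref{E:pointwise} only for $|\x|<R$ and find, for small $\e$,
\[
\av{S_\e}\ge-C\av{\frac{\e}{\e+\zeta}}-C\e R^k-\gamma\longrightarrow-\gamma,
\]
where $\gamma$ is arbitrary. In both cases~\eqref{E:S} gives the following
result.

\begin{proposition}
\label{P:vanish}
Let~\eqref{E:cert} hold. Assume the decay condition, condition {\rm(O)}, and
either {\rm(I1)} or {\rm(I2)}. Then
\begin{equation}
\label{E:liminf}
\liminf_{\e\to0}\av\phi\ge L .
\end{equation}
\end{proposition}

\begin{remark}
Condition (I1) is the property used at infinity in~\cite[Appendix~C]{FGHC}. With
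$L$ lowered by $\gamma$, the polynomial called $\mathcal L$ there equals
$(\e+\zeta)^2(S_\e+\gamma)$. It is taken to be non-negative outside the small
ball because its $\e$-independent part has the highest degree.
By~\eqref{E:identity}, (I1) does hold if $G\ge c|\x|^{k+2}$ for large $|\x|$.
Comparing degrees is not enough in general, however. Appendix~\ref{A:counter}
gives a system that satisfies all the other hypotheses of
Proposition~\ref{P:vanish} but has $\av\phi\to-\infty$. This does not
affect~\eqref{E:main}, where stochastic stability is assumed.
\end{remark}

\section{Bounds with weak but finite noise}
\label{S:weak}

Condition (O) concerns an unknown density, and it is not verified
in~\cite{FGHC}. We now show that it is unnecessary in the case for which the
method was designed: the origin is a repelling fixed point,
$\boldsymbol\sigma\ne\mathbf0$, and $L>\phi(\mathbf0)$.

In this case $q(\mathbf0)<0$, so~\eqref{E:cert} gives
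$\alpha\,\f\cdot\del\zeta\ge c\,\zeta$ on some ball $B$ centred at the origin.
Thus $\alpha\ne0$, and $\alpha<0$ would make the origin attracting. It follows
that $\f\cdot\del\zeta\ge\lambda\zeta$ on $B$ for some $\lambda>0$. Also, the
constant $a:=\Lap\zeta=2\operatorname{tr}(\boldsymbol\sigma^T\mathbf
Z\boldsymbol\sigma)$ is positive.

Let $u:=\zeta+4b\e/\lambda$, so that $2b\e/u\le\lambda/2$. On $B$ we have
\begin{equation}
\A\!\left(-\frac1u\right)
=\frac1{u^2}\left(\f\cdot\del\zeta+a\e-\frac{2\e}{u}\,\del\zeta\cdot\D\del\zeta\right)
\ge\frac{\lambda\zeta/2+a\e}{u^2}\ge\frac{c}{\e+\zeta}.
\end{equation}
Fix a smooth function $\chi$ of compact support that equals $1$ on $B$. Outside
$B$, both $\A(-\chi/u)$ and $1/(\e+\zeta)$ are bounded uniformly in $\e$.
Therefore $\A(-\chi/u)\ge c/(\e+\zeta)-C$ everywhere, and~\eqref{E:zero} gives
\begin{equation}
\av{\frac{1}{\e+\zeta}}\le C .
\end{equation}
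Using this in place of~\eqref{E:small} when averaging~\eqref{E:pointwise} proves
our last proposition. The noise may be degenerate, and $\rho_\e$ need not have a
density.

\begin{proposition}
\label{P:weak}
Let the origin be a repelling fixed point, let $\boldsymbol\sigma\ne\mathbf0$,
and let~\eqref{E:cert} hold with $L>\phi(\mathbf0)$. Under the decay condition,
\begin{equation}
\label{E:rate}
\av\phi\ge L-C\e\left(1+\av{|\x|^k}\right),\qquad 0<\e\le1 .
\end{equation}
If {\rm(I1)} or {\rm(I2)} holds as well, then so does~\eqref{E:liminf}.
\end{proposition}

\paragraph{Example: the stochastic van der Pol oscillator.}
Add $\sqrt{2\e}\,\xi$ to the second equation of~\eqref{E:vdp}, as
in~\cite{FGHC}. Appendix~\ref{A:vdp} shows that stationary distributions exist,
satisfy the decay condition, and have each moment bounded uniformly in $\e$. Any
solution of~\eqref{E:cert} with $\phi=x^2+y^2$ and $L>0$ therefore gives
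$\av{x^2+y^2}\ge L-C\e$, with no further assumption.

\paragraph{Example: a sharp case.}
In the plane, let $\zeta=x^2+y^2$, $\f=(1-\zeta)(x,y)+(-y,x)$ and
$\phi=1-(\zeta-1)^2$, with $\boldsymbol\sigma$ the identity. Then $G\equiv0$ for
$\alpha=1/2$, $P=-\zeta/2$ and $L=1$. The stationary density is proportional to
$e^{-(\zeta-1)^2/(4\e)}$, so $\av\phi=1-2\e+o(\e)$. The order $\e$
in~\eqref{E:rate} thus cannot be improved. Moreover, equality holds
in~\eqref{E:main}, so the strict inequality written at one point
in~\cite[\S6]{FGHC} must be understood with $L$ lowered by an arbitrarily small
margin.

\section{Conclusions}
\label{S:concl}

Condition~\eqref{E:cert} is the usual storage function inequality for
$P+\alpha\log\zeta$ with its denominator cleared. This observation alone proves
the bound~\eqref{E:main}. Without stochastic stability, the effect of noise is
captured by the single estimate~\eqref{E:pointwise}, whose two terms account for
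the origin and for infinity. When the origin repels, the noise is nonzero and
$L>\phi(\mathbf0)$, the first term always has mean $O(\e)$. The second needs a
hypothesis. Saddle points remain outside the scope of the method,
since~\eqref{E:cert} with $L>\phi(\mathbf0)$ forces $\f\cdot\del\zeta$ to have
one sign near the origin.

\appendix

\section{Moments of the van der Pol oscillator}
\label{A:vdp}

Both appendices use the standard Lyapunov criterion
for~\eqref{E:SDE}; see~\cite[Chapter~3]{Khas} and~\cite{MT}. Suppose that
$W,g\ge0$ are smooth, tend to infinity with $|\x|$, and satisfy $\A W\le M-g$
for a constant $M$. Then solutions exist for all time, every nonempty closed
forward-invariant set carries a stationary distribution, and every stationary
distribution has $\av g\le M$.

If all moments are finite, then~\eqref{E:zero} holds for every smooth $V$ that
grows at most polynomially together with its first two derivatives. To see this,
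apply it to $\chi(\x/R)V(\x)$ with $\chi$ as in \S\ref{S:weak}, and let
$R\to\infty$ by dominated convergence. In particular, the decay condition holds.

For the van der Pol oscillator we use the classical Li\'enard variable with a
bounded correction. Let
\[
H=\mu\Big(\frac{x^3}{3}-x\Big)-\frac3\mu\arctan x,\quad
h=\frac{3}{\mu(1+x^2)},\quad z=y+H,\quad W=1+\frac{x^2+z^2}{2}.
\]
Without noise, $\dot x=z-H$ and $\dot z=-x-h(z-H)$. Hence
\[
\f\cdot\del W=-xH-hz^2+hzH\le-xH+\frac h2(H^2-z^2)
\le-\frac\mu6x^4+C(1+x^2)-\frac h2z^2 ,
\]
which tends to $-\infty$ as $|\x|\to\infty$. Since $\partial_yW=z$ and
$z^2\le2W$, for each integer $j\ge2$ we have
\[
\A W^j\le jW^{j-1}\left(\f\cdot\del W+2j\right)\le M_j-W^{j-1},
\]
with $M_j$ independent of $\e\le1$. Thus $\av{W^{j-1}}\le M_j$, and
$x^2+y^2\le CW^3$ gives the uniform bounds on moments.

\section{The need for a condition at infinity}
\label{A:counter}

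With $v=x^2-1$ and $p=v^2-v^4(y^2-1)$, consider
\begin{equation}
\dot x=-xv+\sqrt{2\e}\,\xi,\qquad \dot y=yp .
\end{equation}
The Jacobian at the origin is $\operatorname{diag}(1,2)$, so the origin is
repelling. All deterministic trajectories are bounded. Indeed, if $x(0)\ne0$
then $v$ decays exponentially and $p\le v^2+v^4$, while if $x(0)=0$ then
$\dot y=y(2-y^2)$.

\paragraph{Stationary distributions.}
Fix $\e$ and an even integer $j\ge2$, and let $m=1+e^{-v^2}$. The function
$\A m$ is bounded and equals $-8\e$ where $v=0$, so $\A m\le-4\e$ on some set
$|v|\le\delta$. For $y^2>1$ we have $p\le1/[4(y^2-1)]$, and on $|v|\ge\delta$ we
have $p\to-\infty$ uniformly as $|y|\to\infty$. Consequently, for some $y_0$,
\[
\A(my^j)=y^j(\A m+jmp)\le-\e y^j\qquad\text{when }|y|\ge y_0 .
\]
For $|y|\le y_0$ the left-hand side is $O(1+x^8)$, while
$\A x^8=-8x^{10}+O(1+x^8)$. Therefore
\[
\A(my^j+x^8)\le M-\e y^j-x^{10},
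\]
with $M$ depending on $\e$ and $j$. The half-plane $y\ge1$ is forward-invariant
because $\dot y=v^2\ge0$ on its boundary. It thus carries a stationary
distribution $\rho_\e$, all of whose moments are finite. The decay condition
follows.

By H\"ormander's theorem~\cite{Hor}, a stationary distribution has a smooth
density on any open set where $\partial_x$, $\f$ and their iterated Lie brackets
span the plane. They do so on $y>0$. There the first component of $\f$ is cubic
in $x$ and the second has degree $4$ or $8$ in $x$, so $\partial_x^4\f$ or
$\partial_x^8\f$ is a nonzero vertical vector. Hence $\rho_\e$ has a smooth
density that vanishes for $y<1$, and (O) holds.

\paragraph{Failure of the bound.}
The marginal density of $x$ is proportional to $e^{-v^2/(4\e)}$. By Laplace's
method, $\av{v^{2i}}/\e^i$ has a finite positive limit as $\e\to0$ for each
integer $i\ge1$. Applying~\eqref{E:zero} to a smooth function equal to $\log y$
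for $y\ge1/2$ and to zero for $y\le0$ gives $\av p=0$. This and the
Cauchy--Schwarz inequality yield, for small $\e$,
\[
\av{v^4y^2}=\av{v^2+v^4},\qquad
\av{y^4}\ge\frac{\av{v^4y^2}^2}{\av{v^8}}\ge\frac{c}{\e^2}.
\]
Now take
\[
\zeta=x^2+y^2,\quad\alpha=\tfrac12,\quad L=1,\quad P=-\tfrac12x^2y^4,\quad
\phi=2x^2+v^4y^2-\f\cdot\del P .
\]
Then $\phi(\mathbf0)=0$, and expanding~\eqref{E:cert} gives
\[
G=x^4+x^4y^2+(1+x^2)v^4y^2 .
\]
This is SoS, and its degree exceeds those of $P$ and $q$. Nevertheless,
\eqref{E:zero} with $V=P$ shows that
\[
\av\phi=2\av{x^2}+\av{v^2+v^4}-\e\av{y^4}\longrightarrow-\infty
\qquad\text{as }\e\to0 .
\]

\begin{thebibliography}{99}
\small

\bibitem{CGHP}
S.~I. Chernyshenko, P.~Goulart, D.~Huang and A.~Papachristodoulou.
Polynomial sum of squares in fluid dynamics: a review with a look ahead.
\emph{Phil. Trans. R. Soc. A}, 372:20130350, 2014.

\bibitem{FGHC}
G.~Fantuzzi, D.~Goluskin, D.~Huang and S.~I. Chernyshenko.
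Bounds for deterministic and stochastic dynamical systems using sum-of-squares
optimization. \emph{SIAM J. Appl. Dyn. Syst.}, 15:1962--1988, 2016.
Section numbers refer to arXiv:1512.05599.

\bibitem{FS}
J.~F\"oldes and D.~Stacy.
Stochastic extinction, an average Lyapunov function approach.
arXiv:2407.19606, 2024.

\bibitem{GZ}
P.~W. Glynn and A.~Zeevi.
Bounding stationary expectations of Markov processes.
In \emph{Markov Processes and Related Topics}, IMS Collections 4,
pages 195--214, 2008.

\bibitem{Hof}
J.~Hofbauer.
A general cooperation theorem for hypercycles.
\emph{Monatsh. Math.}, 91:233--240, 1981.

\bibitem{Hor}
L.~H\"ormander.
Hypoelliptic second order differential equations.
\emph{Acta Math.}, 119:147--171, 1967.

\bibitem{HJLY}
W.~Huang, M.~Ji, Z.~Liu and Y.~Yi.
Concentration and limit behaviors of stationary measures.
\emph{Physica D}, 369:1--17, 2018. Theorem labels refer to arXiv:1607.06177.

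\bibitem{Khas}
R.~Khasminskii.
\emph{Stochastic Stability of Differential Equations}.
Springer, second edition, 2012.

\bibitem{KOSB}
J.~Kuntz, M.~Ottobre, G.-B. Stan and M.~Barahona.
Bounding stationary averages of polynomial diffusions via semidefinite
programming. \emph{SIAM J. Sci. Comput.}, 38:A3891--A3920, 2016.

\bibitem{MT}
S.~P. Meyn and R.~L. Tweedie.
Stability of Markovian processes III: Foster--Lyapunov criteria for
continuous-time processes. \emph{Adv. Appl. Probab.}, 25:518--548, 1993.

\bibitem{TGD}
I.~Tobasco, D.~Goluskin and C.~R. Doering.
Optimal bounds and extremal trajectories for time averages in nonlinear
dynamical systems. \emph{Phys. Lett. A}, 382:382--386, 2018.

\end{thebibliography}
\end{document}
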